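\documentclass[preprint,11pt,a4paper]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\biboptions{authoryear}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Convergence of Backpropagated Adjoints\\ in Stochastic Control with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dupret and Cheridito that the projected backpropagation adjoints of a discretized jump-diffusion converge to the solution of the Pontryagin adjoint equation. The original proof uses compactness and gives weak convergence. We subtract the continuous equation from the discrete one and apply the It\^o isometry, which bounds the errors in all three adjoint components at once. The Cauchy--Schwarz inequality then shows that this bound can at most double over a time interval of fixed length. The argument gives strong $L^2$-convergence under the original hypotheses, so the consistency conditions that were thought necessary for strong convergence need not be assumed.
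\end{abstract}

\end{frontmatter}

\section{Introduction}

The Pontryagin maximum principle (PMP) describes optimal stochastic controls through an adjoint process, which solves a backward stochastic differential equation (BSDE) \citep{bismut,peng,tangli}. Several learning methods estimate this process by differentiating the reward along simulated paths, either by backpropagation through time (BPTT) \citep{huhjeon,jeon} or by integrating a pathwise adjoint equation \citep{domingo}. To justify such a method, one has to know that the quantities computed on a time grid approach the solution of the BSDE as the grid is refined.

For controlled jump-diffusions, this is the main theoretical result of \citet[Proposition~3.4]{dc}. They project the BPTT derivatives onto the current state and prove that the projections and their martingale coefficients converge weakly in $L^2$. Their proof, the only one we know under these hypotheses, starts from a uniform a priori estimate taken from \citet{be}. It extracts weakly convergent subsequences, matches the weak limits of several interpolations, treats each term of the driver in a separate lemma, passes to the limit in the equation, and concludes by uniqueness. They remark that strong convergence would call for further consistency assumptions. In a Brownian setting, \citet{jeon} likewise impose an $L^2$-approximation property to obtain their continuous-time limit.

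A second line of work estimates the error of Euler schemes for BSDEs directly \citep{zhang,bt,be}. There one interpolates the scheme in continuous time, applies It\^o's formula on every cell, uses Young's inequality and Gronwall's lemma to bound the first component, and sums the inequalities again to bound the martingale coefficients. These results are stated for data that are Lipschitz in the state, whereas the data of the adjoint equation considered here are only continuous. Much more general stability theorems, in which the filtration also varies, are due to \citet{bdm} and \citet{pps23}.

In this paper, we prove the theorem of Dupret and Cheridito by a direct comparison at the grid times. The difference of the two equations has the form
\[
\text{error at }t_i\;+\;\text{stochastic integral over }(t_i,T]
\;=\;\text{terminal error}\;+\;\int_{t_i}^T D_s\,ds,
\]
where $D$ is the difference of the drivers. The terms on the left are orthogonal, so the right side controls every component of the error. As the driver is Lipschitz, the $L^2$-norm of $D$ in time is then bounded by a multiple of its $L^1$-norm, up to a vanishing remainder. On a short interval the $L^1$-norm is much smaller than the $L^2$-norm, and the estimate closes.

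This has three benefits. First, the a priori estimate, the compactness argument and the identification of the limit disappear, and the convergence proof needs neither It\^o's formula nor Gronwall's lemma. Second, the convergence is strong. Third, the only input beyond basic stochastic calculus is martingale representation.

The individual devices are known. Comparing a scheme with the step projection of the exact solution goes back to \citet{zhang}, \citet{bt} and \citet{be}. Schemes summed up to the terminal time are used by \citet{bd} and \citet{gt}. Estimating a BSDE from its integrated form, without It\^o's formula, is the method of \citet{eh} and \citet{pps18}, and the use of short intervals is familiar from Picard iteration. Our contribution is to combine these devices into a short proof for the BPTT adjoint.

\section{Preliminaries}

We work in the setting of \citet{dc}. Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, and let $\mu$ be an independent Poisson random measure on $[0,T]\times E$, where $E=\R^\ell\setminus\{0\}$. Its compensator is $\lambda(t)\nu(dz)dt$, with $\nu$ a L\'evy measure and $\lambda$ a continuous function satisfying $0<\underline\lambda\le\lambda\le\overline\lambda$. We write $\widetilde\mu$ for the compensated measure and $(\cF_t)$ for the augmented filtration of $(W,\mu)$.

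Let $\|\cdot\|_2$ and $\|\cdot\|_\nu$ be the norms of $L^2(\Omega)$ and $L^2(\nu)$. For $\theta=(p,q,r)$ in $\mathbb V:=\R^n\times\R^{n\times d}\times L^2(\nu;\R^n)$, and for measurable $\mathbb V$-valued processes, we set respectively
\[
|\theta|_s^2:=|p|^2+|q|^2+\lambda(s)\|r\|_\nu^2,
\qquad
\|\theta\|_{[t,T]}^2:=\E\int_t^T|\theta_s|_s^2\,ds .
\]
The processes with $\|\theta\|:=\|\theta\|_{[0,T]}<\infty$, adapted or not, form a Hilbert space $\mathbb H$. We use the same norms for one or two components by setting the others to zero. The space $\mathcal S^2$ consists of the adapted c\`adl\`ag processes $Y$ with $\E\sup_t|Y_t|^2<\infty$, and $\cA$ consists of the square-integrable predictable processes with values in a set $A\subseteq\R^m$.

For predictable $(q,r)$ of finite norm, put
\[
I_s^t(q,r):=\int_s^t q_u\,dW_u+\int_s^t\!\!\int_E r_u(z)\,\widetilde\mu(du,dz).
\]
The It\^o isometry gives, for every $\eta\in L^2(\cF_t)$,
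\begin{equation}\label{iso}
\|\eta+I_t^T(q,r)\|_2^2=\|\eta\|_2^2+\|(q,r)\|_{[t,T]}^2 .
\end{equation}
The martingale representation theorem states that, for $s\le t$, every $\xi\in L^2(\cF_t)$ equals $\E[\xi\,|\,\cF_s]+I_s^t(q,r)$ for a unique such pair $(q,r)$ on $(s,t]$; see \citet{tangli} or \citet[Theorem~III.4.34]{js}.\footnote{A deterministic time change reduces this statement to the case $\lambda\equiv1$.}

A control $a\in\cA$ earns the reward $\E[\int_0^Tf(t,X_t,a_t)\,dt+F(X_T)]$, where the state solves
\begin{equation}\label{sde}
dX_t=b(t,X_{t-},a_t)\,dt+\sigma(t,X_{t-},a_t)\,dW_t+\int_E\gamma(t,X_{t-},z,a_t)\,\widetilde\mu(dt,dz)
\end{equation}
with initial value $x_0\in\R^n$.

\begin{Assumption}\label{ass}
The functions $b,\sigma,\gamma,f,F$ are measurable and continuously differentiable in $x$. We regard $\gamma$ and $\nabla_x\gamma$ as $L^2(\nu)$-valued functions of $(t,x,a)$.
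\begin{enumerate}[label=\textup{(\roman*)}]
\item For some $L>0$ and all $(t,x,a)\in[0,T]\times\R^n\times A$,
\begin{gather*}
|b|+|\sigma|+\|\gamma\|_\nu+|\nabla_xf|\le L(1+|x|+|a|),\qquad |\nabla_xF|\le L(1+|x|),\\
|\nabla_xb|+|\nabla_x\sigma|+\|\nabla_x\gamma\|_\nu\le L .
\end{gather*}
\item The derivatives $\nabla_xb,\nabla_x\sigma,\nabla_x\gamma,\nabla_xf$ are continuous in $(t,x,a)$.\footnote{For $\nabla_x\gamma$ we only use weak continuity in $L^2(\nu)$. Given (i), continuity for each fixed $z$ therefore suffices as well.}
\end{enumerate}
\end{Assumption}

Let $\sigma^k$ and $q^k$ denote the $k$-th columns of $\sigma$ and $q$. For $l\in[0,\overline\lambda]$, define
\[
G(t,x,a,l,\theta):=\nabla_xf+(\nabla_xb)^\top p+\sum_{k=1}^d(\nabla_x\sigma^k)^\top q^k+l\int_E(\nabla_x\gamma)^\top r\,d\nu ,
\]
with all coefficients evaluated at $(t,x,a)$. For $l=\lambda(t)$, this is the gradient $\nabla_xH$ of the Hamiltonian
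$H=f+b^\top p+\operatorname{Tr}[\sigma^\top q]+\lambda(t)\int_E\gamma^\top r\,d\nu$.
By Assumption~\ref{ass}, $G$ is jointly continuous and has linear growth. Moreover, with $K:=L(2+\overline\lambda^2/\underline\lambda)^{1/2}$,
\begin{equation}\label{lip}
|G(t,x,a,l,\theta)-G(t,x,a,l,\theta')|\le K|\theta-\theta'|_s\qquad\text{for all }s\in[0,T].
\end{equation}

Given $X\in\mathcal S^2$ and $a\in\cA$, write $\cG(\theta)_t:=G(t,X_{t-},a_t,\lambda(t),\theta_t)$. The PMP adjoint BSDE for $\Theta=(P,Q,R)$ is
\begin{equation}\label{bsde}
P_t+I_t^T(Q,R)=\nabla_xF(X_T)+\int_t^T\cG(\Theta)_s\,ds,\qquad 0\le t\le T .
\end{equation}
It has exactly one solution $\Theta\in\mathbb H$ with $P\in\mathcal S^2$ and $(Q,R)$ predictable. This classical fact \citep{tangli} is also used by \citet{dc}. For completeness, Appendix~\ref{app:wp} derives it from \eqref{iso}.

\section{Methodology}

Let $\Delta t=T/N$, $t_i=i\Delta t$, $\Lambda_i:=\int_{t_i}^{t_{i+1}}\lambda(s)\,ds$ and $\E_i:=\E[\,\cdot\,|\,\cF_{t_i}]$. Integer subscripts always refer to the grid. Denote by $\Delta W_i$ and $\widetilde\mu_i(dz)$ the increments of $W$ and $\widetilde\mu$ over the cell $(t_i,t_{i+1}]$. For a measurable $A$-valued feedback $\alpha$, which may depend on $N$, the Euler scheme starts at $x_0$ and sets
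\begin{equation}\label{euler}
a_i=\alpha(t_i,X_i),\qquad
X_{i+1}=X_i+b_i\,\Delta t+\sigma_i\,\Delta W_i+\int_E\gamma_i(z)\,\widetilde\mu_i(dz).
\end{equation}
A subscript $i$ on a coefficient means evaluation at $(t_i,X_i,a_i)$. We assume $X_i,a_i\in L^2(\Omega)$, which is part of hypothesis \eqref{hyp} below.

The BPTT labels are the derivatives of the realized reward with respect to the states $X_i$, with the noise and the actions frozen. They are given by the chain rule
\begin{equation}\label{bptt}
\widehat p_N=\nabla_xF(X_N),\qquad \widehat p_i=\nabla_xf_i\,\Delta t+\Phi_i^\top\widehat p_{i+1},
\end{equation}
where
\[
\Phi_i:=\mathrm{Id}+\nabla_xb_i\,\Delta t+\sum_{k=1}^d\nabla_x\sigma_i^k\,\Delta W_i^k+\int_E\nabla_x\gamma_i(z)\,\widetilde\mu_i(dz).
\]
The projected adjoint $p_i$ and its martingale coefficients $(\widehat q^\Delta,\widehat r^\Delta)$ are defined by
\begin{equation}\label{rep}
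p_i:=\E[\widehat p_i\,|\,X_i],\qquad
p_{i+1}=\E_i[p_{i+1}]+I_{t_i}^{t_{i+1}}(\widehat q^\Delta,\widehat r^\Delta).
\end{equation}

Let $\Pi$ be the orthogonal projection of $\mathbb H$ onto the processes that equal one $\cF_{t_i}$-measurable random variable on each cell $(t_i,t_{i+1}]$. On that cell,
\[
\Pi(p,q,r)=\Big(\frac1{\Delta t}\E_i\int_{t_i}^{t_{i+1}}\!p_s\,ds,\ \
\frac1{\Delta t}\E_i\int_{t_i}^{t_{i+1}}\!q_s\,ds,\ \
\frac1{\Lambda_i}\E_i\int_{t_i}^{t_{i+1}}\!\lambda(s)r_s\,ds\Big).
\]
Since $\Pi$ acts on each cell separately,
\begin{equation}\label{contr}
\|\Pi\theta\|_{[t_i,T]}\le\|\theta\|_{[t_i,T]},\qquad i=0,\dots,N .
\end{equation}
For $t\in(t_i,t_{i+1}]$, we put $(\bar X^\Delta_t,\bar a^\Delta_t,\bar p^\Delta_t):=(X_i,a_i,p_i)$ and
\[
\Theta^\Delta_t:=(p_{i+1},\widehat q^\Delta_t,\widehat r^\Delta_t),\qquad
\cG^\Delta(\theta)_t:=G(t_i,X_i,a_i,\Lambda_i/\Delta t,\theta_t).
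\]
Then $(\Pi\Theta^\Delta)_t=(\E_i[p_{i+1}],\bar q^\Delta_t,\bar r^\Delta_t)$, where $\bar q^\Delta$ and $\bar r^\Delta$ are exactly the step-averaged coefficients of \citet{dc}. The next statement is their discrete Pontryagin principle, summed over the cells and supplemented with the required integrability.

\begin{Proposition}\label{prop:disc}
Under Assumption~\ref{ass}, $\widehat p_i\in L^1(\Omega)$ and $p_i\in L^2(\Omega)$, so \eqref{rep} is well defined. For $i=0,\dots,N$,
\begin{equation}\label{disc}
p_i+I_{t_i}^T(\widehat q^\Delta,\widehat r^\Delta)=\nabla_xF(X_N)+\int_{t_i}^T\cG^\Delta(\Pi\Theta^\Delta)_s\,ds .
\end{equation}
\end{Proposition}

Appendix~\ref{app:disc} contains the computation, which follows theirs. Comparing \eqref{disc} with \eqref{bsde} gives the main result.

\begin{Theorem}\label{main}
Let Assumption~\ref{ass} hold. Suppose that there are $X\in\mathcal S^2$ and $a\in\cA$ such that, as $N\to\infty$,
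\begin{equation}\label{hyp}
(\bar X^\Delta,\bar a^\Delta)\to(X_-,a)\ \text{ in }L^2(\Omega\times[0,T]),\qquad X_N\to X_T\ \text{ in }L^2(\Omega).
\end{equation}
Let $\Theta=(P,Q,R)$ be the unique solution of \eqref{bsde}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\max_i\|p_i-P_{t_i}\|_2\to0$, and
\[
(\bar p^\Delta,\widehat q^\Delta,\widehat r^\Delta)\to\Theta,\qquad
(\bar p^\Delta,\bar q^\Delta,\bar r^\Delta)\to\Theta\qquad\text{strongly in }\mathbb H .
\]
\item If $X$ is the state process \eqref{sde} of $a$, and $P_t=v(t,X_t)$ for some $v\in C^{1,2}([0,T]\times\R^n;\R^n)$, then
\begin{align*}
Q_t&=\nabla_xv(t,X_{t-})\,\sigma(t,X_{t-},a_t) && dt\otimes d\mathbb P\text{-a.e.},\\
R_t(z)&=v\big(t,X_{t-}+\gamma(t,X_{t-},z,a_t)\big)-v(t,X_{t-}) && dt\otimes d\mathbb P\otimes\nu\text{-a.e.}
\end{align*}
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:main}.

\medskip\noindent
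\textbf{Remark 1.} Theorem~\ref{main} contains Proposition~3.4 of \citet{dc}, with strong in place of weak convergence. Their condition (i) implies Assumption~\ref{ass}, and their condition (ii) implies \eqref{hyp}. We do not need the limiting control to be Markovian or the labels $\widehat p_i$ to be square-integrable.

\medskip\noindent
\textbf{Remark 2.} The requirement in (ii) that $X$ solve \eqref{sde} is implicit in \citet{dc}, whose Step~5 applies It\^o's formula with these dynamics. It cannot be omitted when $\sigma$ is only measurable in time. Take $n=d=T=1$, $A=\{0\}$, $x_0=0$, $b=\gamma=f=0$, $F(x)=x^2/2$ and $\sigma=\mathbf 1_{\mathbb Q}(t)$. Then $X_i=W_{t_i}$, so $X=P=W$, $Q=1$ and $v(t,x)=x$, whereas $\nabla_xv\,\sigma=0$ almost everywhere.

The requirement holds automatically if $b,\sigma,\gamma$ are continuous in $(t,x,a)$. Indeed, let $Y$ be $x_0$ plus the integral of the right side of \eqref{sde} along $(X,a)$. By Lemma~\ref{lem}(i), the step coefficients in \eqref{euler} converge in $L^2$ to those of $Y$, so $\max_i\|X_i-Y_{t_i}\|_2\to0$ by the isometry. Then \eqref{hyp} and right-continuity give $X=Y$.

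\section{Conclusion}

The projected BPTT adjoint solves the adjoint BSDE with discretized data and with an orthogonal projection inserted in the driver. This projection does not increase norms and tends to the identity on predictable processes. Together with the It\^o isometry, these two properties give strong convergence. Like the result of \citet{dc}, ours concerns exact conditional expectations. It does not address the sampling and training errors of a neural implementation.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:disc}}\label{app:disc}

\begin{proof}
The isometry gives $\E_i|\Phi_i|^2\le c$ for a deterministic constant $c$. By successive conditioning, every product $|\Phi_i|\cdots|\Phi_j|$ lies in $L^2$. So do $\nabla_xf_j$ and $\nabla_xF(X_N)$. Unrolling \eqref{bptt} therefore shows that $|\widehat p_i|$ and $|\Phi_i||\widehat p_{i+1}|$ are integrable.

Because the actions are given by a feedback, $\widehat p_i$ is a function of $X_i$ and of the noise increments after $t_i$. These increments are independent of $\cF_{t_i}$, so $p_i=\E_i[\widehat p_i]$. The tower property now gives
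\begin{equation}\label{tower}
p_i=\nabla_xf_i\,\Delta t+\E_i[\Phi_i^\top p_{i+1}].
\end{equation}
Since $|\E_i[\Phi_i^\top p_{i+1}]|^2\le c\,\E_i|p_{i+1}|^2$, backward induction shows that $p_i\in L^2$.

By \eqref{rep} and the polarized isometry, for $t\in(t_i,t_{i+1}]$,
\[
\E_i[\Delta W_i^k\,p_{i+1}]=\Delta t\,(\bar q^\Delta_t)^k,\qquad
\E_i\Big[\Big(\int_E\nabla_x\gamma_i\,d\widetilde\mu_i\Big)^{\!\top}p_{i+1}\Big]=\Lambda_i\int_E(\nabla_x\gamma_i)^\top\bar r^\Delta_t\,d\nu .
\]
Inserting the definition of $\Phi_i$ in \eqref{tower} thus yields $p_i=\E_i[p_{i+1}]+\Delta t\,\cG^\Delta(\Pi\Theta^\Delta)_t$. Eliminate $\E_i[p_{i+1}]$ with \eqref{rep} and sum over the cells to obtain \eqref{disc}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{app:main}

\begin{proof}
Set $\Theta^+_t:=(P_{t_{i+1}},Q_t,R_t)$ for $t\in(t_i,t_{i+1}]$, and define the terminal and truncation errors
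\[
\delta:=\|\nabla_xF(X_N)-\nabla_xF(X_T)\|_2,\qquad
\varepsilon:=\|\cG^\Delta(\Pi\Theta^+)-\cG(\Theta)\| .
\]

\noindent\textbf{Step 1: Stability.}
Let $D:=\cG^\Delta(\Pi\Theta^\Delta)-\cG(\Theta)$ and
\[
e_i:=\delta+\int_{t_i}^T\|D_s\|_2\,ds .
\]
These numbers are finite and nonincreasing in $i$. Subtracting \eqref{bsde} from \eqref{disc} and applying \eqref{iso}, we get
\begin{equation}\label{key}
\|p_i-P_{t_i}\|_2^2+\|(\widehat q^\Delta-Q,\widehat r^\Delta-R)\|_{[t_i,T]}^2
=\Big\|p_N-P_T+\int_{t_i}^TD_s\,ds\Big\|_2^2\le e_i^2 .
\end{equation}
In particular, $\Delta t\sum_{j>i}\|p_j-P_{t_j}\|_2^2\le Te_i^2$, and hence
\begin{equation}\label{all}
\|\Theta^\Delta-\Theta^+\|_{[t_i,T]}\le\sqrt{1+T}\,e_i .
\end{equation}
Put $\kappa:=K\sqrt{1+T}$ and $u_i:=\kappa e_i+\varepsilon$. By \eqref{lip}, \eqref{contr} and \eqref{all},
\[
\|D\|_{[t_i,T]}\le\|\cG^\Delta(\Pi\Theta^\Delta)-\cG^\Delta(\Pi\Theta^+)\|_{[t_i,T]}+\varepsilon\le u_i .
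\]
For $i\le j$, the Cauchy--Schwarz inequality then gives
\[
u_i-u_j=\kappa\int_{t_i}^{t_j}\|D_s\|_2\,ds\le\kappa\sqrt{t_j-t_i}\;u_i .
\]
Thus $u_i\le2u_j$ whenever $0\le t_j-t_i\le1/(4\kappa^2)$. Let $M:=\lceil8\kappa^2T\rceil$ and $N\ge M$. The grid splits into $M$ blocks of at most $\lceil N/M\rceil$ cells, each of length at most $2T/M\le1/(4\kappa^2)$. Therefore
\begin{equation}\label{stab}
\kappa e_0\le u_0\le2^Mu_N=2^M(\kappa\delta+\varepsilon),
\end{equation}
where $\kappa$ and $M$ do not depend on $N$.

\medskip\noindent\textbf{Step 2: Consistency and convergence.}
Since $P\in\mathcal S^2$, dominated convergence shows that the two step processes equal to $P_{t_i}$ and to $P_{t_{i+1}}$ on $(t_i,t_{i+1}]$ tend to $P$ in $L^2(\Omega\times[0,T])$. In particular, $\Theta^+\to\Theta$. As $\Theta$ agrees almost everywhere with the predictable process $(P_-,Q,R)$, Lemma~\ref{lem}(ii) below gives $\Pi\Theta^+\to\Theta$.

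By \eqref{hyp} and the continuity of $\lambda$, each argument of $G$ in $\cG^\Delta(\Pi\Theta^+)$ now converges in $L^2$ to the corresponding argument in $\cG(\Theta)$. Lemma~\ref{lem}(i), applied to $G$ and to $\nabla_xF$, yields $\varepsilon\to0$ and $\delta\to0$. Hence $e_0\to0$ by \eqref{stab}.

It follows from \eqref{key} that $\max_i\|p_i-P_{t_i}\|_2\to0$, and so $\bar p^\Delta\to P$. It follows from \eqref{all} that $\Theta^\Delta\to\Theta$, and so $\Pi\Theta^\Delta\to\Theta$ by Lemma~\ref{lem}(ii). This proves (i).

\medskip\noindent\textbf{Step 3: Markov form.}
The c\`adl\`ag processes $P$ and $v(\cdot,X)$ are indistinguishable. Their continuous local martingale parts are $\int Q\,dW$ and, by It\^o's formula, $\int\nabla_xv(t,X_{t-})\sigma(t,X_{t-},a_t)\,dW_t$. This identifies $Q$.

Almost surely, at every atom $(t,z)$ of $\mu$, the process $P$ jumps by $R_t(z)$ and $X$ jumps by $\gamma(t,X_{t-},z,a_t)$. The predictable set $B$ of points $(\omega,t,z)$ at which the formula for $R$ fails thus almost surely contains no atom of $\mu$. Consequently,
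\[
\E\int_0^T\!\!\int_E\mathbf 1_B\,\lambda(t)\nu(dz)dt=\E\int_0^T\!\!\int_E\mathbf 1_B\,\mu(dt,dz)=0 .
\]
Since $\lambda>0$, this proves (ii).
\end{proof}

Step 2 used two standard approximation facts, versions of which also enter the proof of \citet{dc}.

\begin{Lemma}\label{lem}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\psi$ be a continuous map of linear growth between subsets of separable Hilbert spaces. If $U_k$ and $U$ take values in its domain and $U_k\to U$ in $L^2$ of a finite measure, then $\psi(U_k)\to\psi(U)$ in $L^2$.
\item If $\theta^\Delta\to\theta$ in $\mathbb H$ as $N\to\infty$ and $\theta$ is predictable, then $\Pi\theta^\Delta\to\theta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The functions $|\psi(U_k)-\psi(U)|^2$ tend to zero in measure. They are bounded by the uniformly integrable family $C(1+|U_k|^2+|U|^2)$, so their integrals tend to zero.

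(ii) Since $\Pi$ is a linear contraction, it suffices to show that $\Pi\theta\to\theta$ for $\theta=\eta\mathbf 1_{(s,t]}$ with $\eta\in L^2(\cF_s;\mathbb V)$. Indeed, these processes span a dense subspace of the predictable elements of $\mathbb H$. The projection changes such a process on at most two cells, so $\|\Pi\theta-\theta\|^2=O(\Delta t)$.
\end{proof}

\subsection{Well-posedness of the adjoint equation}\label{app:wp}

We recall the usual contraction argument. Let $\kappa=K\sqrt{1+T}$, $S:=(T-1/(4\kappa^2))^+$ and $\xi:=\nabla_xF(X_T)$. For a square-integrable predictable process $g$ on $[S,T]$, write $\xi+\int_S^Tg_s\,ds=\eta+I_S^T(q,r)$ with $\eta\in L^2(\cF_S)$, and set $p_t:=\eta-\int_S^tg_s\,ds+I_S^t(q,r)$. By Doob's inequality, $p\in\mathcal S^2$ on $[S,T]$. The triple $\theta^g:=(p,q,r)$ solves
\[
p_t+I_t^T(q,r)=\xi+\int_t^Tg_s\,ds,\qquad S\le t\le T .
\]
By \eqref{iso}, it is the only solution, and
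\[
\|\theta^g-\theta^{g'}\|_{[S,T]}^2\le(1+T)(T-S)\|g-g'\|_{[S,T]}^2 .
\]
In view of \eqref{lip}, the map $g\mapsto\cG(\theta^g)$, with $p$ replaced by its left limit, is a contraction with ratio $1/2$. Its fixed point gives the unique solution of \eqref{bsde} on $[S,T]$. Repeating the construction from the terminal value $P_S$ reaches time $0$ in finitely many steps. \qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Bender and Denk(2007)]{bd}
Bender, C. and Denk, R. (2007). A forward scheme for backward SDEs. \emph{Stochastic Process. Appl.}, 117:1793--1812.

\bibitem[Bismut(1973)]{bismut}
Bismut, J.-M. (1973). Conjugate convex functions in optimal stochastic control. \emph{J. Math. Anal. Appl.}, 44:384--404.

\bibitem[Bouchard and Elie(2008)]{be}
Bouchard, B. and Elie, R. (2008). Discrete-time approximation of decoupled forward--backward SDE with jumps. \emph{Stochastic Process. Appl.}, 118:53--75.

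\bibitem[Bouchard and Touzi(2004)]{bt}
Bouchard, B. and Touzi, N. (2004). Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 111:175--206.

\bibitem[Briand et~al.(2002)]{bdm}
Briand, P., Delyon, B., and M\'emin, J. (2002). On the robustness of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 97:229--253.

\bibitem[Domingo-Enrich and Han(2026)]{domingo}
Domingo-Enrich, C. and Han, J. (2026). Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580.

\bibitem[Dupret and Cheridito(2026)]{dc}
Dupret, J.-L. and Cheridito, P. (2026). Deep Pontryagin learning for continuous-time stochastic control with jumps. arXiv:2610.26718.

\bibitem[El~Karoui and Huang(1997)]{eh}
El Karoui, N. and Huang, S.-J. (1997). A general result of existence and uniqueness of backward stochastic differential equations. In \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. Ser. 364, pages 27--36. Longman.

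\bibitem[Gobet and Turkedjiev(2016)]{gt}
Gobet, E. and Turkedjiev, P. (2016). Linear regression MDP scheme for discrete backward stochastic differential equations under general conditions. \emph{Math. Comp.}, 85:1359--1391.

\bibitem[Huh and Jeon(2024)]{huhjeon}
Huh, J. and Jeon, J. (2024). Pontryagin-guided policy optimization for Merton's portfolio problem. arXiv:2412.13101.

\bibitem[Jacod and Shiryaev(2003)]{js}
Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition.

\bibitem[Jeon et~al.(2026)]{jeon}
Jeon, J., Huh, J., Koo, H.~K., and Lim, B.~H. (2026). Scalable Pontryagin-guided adjoint-to-control recovery for constrained dynamic portfolio choice. arXiv:2608.15667.

\bibitem[Papapantoleon et~al.(2018)]{pps18}
Papapantoleon, A., Possama\"i, D., and Saplaouras, A. (2018). Existence and uniqueness results for BSDE with jumps: the whole nine yards. \emph{Electron. J. Probab.}, 23. arXiv:1607.04214.

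\bibitem[Papapantoleon et~al.(2023)]{pps23}
Papapantoleon, A., Possama\"i, D., and Saplaouras, A. (2023). Stability of backward stochastic differential equations: the general Lipschitz case. \emph{Electron. J. Probab.}, 28. arXiv:2107.11048.

\bibitem[Peng(1990)]{peng}
Peng, S. (1990). A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.}, 28:966--979.

\bibitem[Tang and Li(1994)]{tangli}
Tang, S. and Li, X. (1994). Necessary conditions for optimal control of stochastic systems with random jumps. \emph{SIAM J. Control Optim.}, 32:1447--1475.

\bibitem[Zhang(2004)]{zhang}
Zhang, J. (2004). A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.}, 14:459--488.

\end{thebibliography}
}

\end{document}
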